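# FloodLight: Near-Optimal Memory for Detecting Dense Changes in Streaming Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much memory does it take to notice that a dense subgraph has appeared or vanished, while the rest of the graph changes arbitrarily? Suppose two snapshots on $N$ nodes differ by a matrix of Frobenius norm at most $F$. We want the largest change in density over all $a\times b$ blocks, to within $\pm\mu$. Put $G=F^2/(ab\mu^2)$ and assume $G\ge1$. We give a linear sketch, FloodLight, that uses
$$G\cdot\min\{a,b,G\}$$
bits, up to powers of $\log N$. The second factor shrinks further if no single source changes by much.

We prove that this bound is optimal up to powers of $\log N$, once $G$ exceeds a constant and the graph is large enough relative to the block. The lower bound holds for all linear sketches. When weights may be polynomially large, it holds for every one-pass algorithm.

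With $\tilde O(G^2)$ counters per snapshot, we can also approximate the set of density time series of *all* blocks over polynomially many snapshots, each of norm at most $F$. The streams are fixed independently of the sketch, and decoding takes time at least exponential in $G$ in the worst case.

**Keywords:** anomaly detection; graph streams; linear sketches; space lower bounds

## 1 INTRODUCTION

A network attack or a burst of coordinated fraud shows up in a log as a block of sources and destinations whose mutual traffic changes abruptly. Eswaran, Faloutsos, Guha and Mishra [7] asked for a detector of such blocks that uses sublinear memory. They noted that recording the weight of every large block would do the job but is far too expensive. Their method, SpotLight, records a few random blocks instead.

Their analysis separates an added biclique from equally many uniformly random edges, in expected squared sketch distance. That distance depends only on the Frobenius norm and the row and column sums of the change. It therefore gives the same value to a disjoint union of $k\times k$ bicliques as to any other $k$-regular bipartite graph on the same nodes. This leaves open what can be detected against an arbitrary background, and at what cost.

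**Problem 1.** ***Given*** *a stream of weighted graphs, a block size $a\times b$ and a resolution $\mu$,* ***estimate*** *to within $\pm\mu$ the largest change in density of any block,* ***using as little memory as possible.***

The answer is a product of two noise-to-signal ratios. Let $F$ bound the Frobenius norm of the change. Let $\sigma$ bound the root-mean-square change of any source over any $b$ destinations; $\sigma=\infty$ is allowed. Define
$$G=\frac{F^2}{ab\mu^2},\qquad H=\min\Big\{a,\ b,\ G,\ \frac{\sigma^2}{\mu^2}\Big\}.\tag{1}$$
Roughly, $G$ is the cost of measuring one block named after the stream has passed. The factor $H$ is the cost of searching all blocks. Since $H\le G$, the memory is controlled by $G$ however large the blocks are. We write $\tilde O$ to hide powers of $\log N$.

Our contributions are as follows.

**(a) Algorithm (Sec. 4, Thm. 5.3).** FloodLight solves Problem 1 in $\tilde O(GH)$ bits for every change obeying the two bounds. It also names $\tilde O(H)$ nodes from which a nearly densest block can be recovered by two further matrix-vector products. Decoding takes time $\tilde O(N)\,e^{O(G\ln^2(2G))}$.

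**(b) Optimality (Thm. 5.4).** Suppose $G$ and $\sigma/\mu$ exceed a constant and $N^2\ge ab(G/H)\ln N$. Then every linear sketch needs $\Omega(GH/\log N)$ dimensions. With polynomially large weights, every one-pass algorithm needs as many bits. In this worst-case sense, the data-driven sketches suggested in [7] can save only logarithmic factors.

**(c) Generality (Thms. 5.5 and 5.6).** The exponentially long record of all block weights can be compressed to $\tilde O(G^2)$ counters per snapshot. The compression preserves every block's time series to within $\mu$, for polynomially many matrices of norm at most $F$, and forgets the blocks' names. A related sketch of size $\tilde O(\varepsilon^{-4})$ estimates a wide class of scores of a fixed-order tensor, including its spectral norm, to within $\varepsilon$ times its Frobenius norm.

## 2 RELATED WORK

**Anomaly detection in graph streams.** AnoGraph [4] hashes the graph into a small matrix and finds a dense submatrix there. Its approximation guarantee concerns the hashed matrix. Densest subgraphs can be approximated in dynamic streams with $\tilde O(N)$ memory [18], for nonnegative weights and no size constraint. Space bounds are also known for cliques [9] and for bicliques planted in random graphs [8, 20].

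**Matrix sketches with Frobenius error** are the closest work. Estimating every entry by CountSketch [6] solves Problem 1 with $\tilde O(abG)$ counters. Woodruff and Yasuda [24] find sparse low-rank approximations by testing a net of all candidates, an argument that gives $\tilde O((a+b)G)$ here. For Gaussian noise, they also combine such a net with sampling.

Following Andoni and Nguyen [2], Swartworth and Woodruff [23] show that $\Theta(\varepsilon^{-4})$ measurements are necessary and sufficient to estimate eigenvalues to within $\varepsilon\|X\|_F$. The spectral norm bounds the densest block from above but does not determine it. We know of no earlier worst-case bound for Problem 1 that is polynomial in $G$ and $\log N$ alone.

| Approach | Size, up to logarithms | Guarantee |
|---|---|---|
| SpotLight [7] | chosen by the user | biclique versus random edges |
| Spectral sketch [23] | $G^2$ | one-sided bound on density |
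| CountSketch [6] | $abG$ | solves Problem 1 |
| Net over all blocks, as in [24] | $(a+b)G$ | solves Problem 1 |
| **This work** | $GH\le G^2$ | solves Problem 1, with a lower bound |

*Table 1: Comparison with earlier sketches.*

**Random submatrices.** Rudelson and Vershynin [21] bound cut norms of random submatrices by symmetrization and contraction. Bei and Wu [3] and He [10] use these tools to obtain tight sampling bounds for dense Max-Cut. We adapt the method to size-constrained blocks in matrices that may be very sparse. Our treatment of $\sigma$ uses Maurey's empirical method and chaining, as in [22]. Our estimator builds on the nested sampling of Indyk and Woodruff [13], in the telescoping form of Braverman and Ostrovsky [5].

**Lower bounds.** We apply the truncated second-moment method of Li and Woodruff [17] to an instance with two levels of noise. The passage from streaming algorithms to linear sketches goes back to [16]. Fourier proofs appear in [11] and, for streams of polynomial length, in [14]. We follow that idea and prove directly the case we need.

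## 3 PRELIMINARIES

**Streaming model.** Sources and destinations have identifiers in $[N]$, where $N$ exceeds a large constant. Snapshot $t$ arrives as a list of edges with nonnegative integer weights, of total weight $N^{O(1)}$. Repeated edges add up, giving an adjacency matrix $A_t$. The stream does not depend on the algorithm's random choices.

The *change* is $X=A_t-A_{t-1}$. Our sketches are linear, so a moving average or a seasonal baseline may replace $A_{t-1}$. The letters $C,c$ denote positive constants that may vary from line to line.

**Problem description.** Write $X(S,T)=\sum_{i\in S,j\in T}X_{ij}$ and
$$\rho^+_{a,b}(X)=\max_{|S|\le a,\ |T|\le b}\frac{X(S,T)}{ab},\qquad \rho_{a,b}(X)=\max\{\rho^+_{a,b}(X),\ \rho^+_{a,b}(-X)\}.$$
The two terms in the last maximum measure appearance and disappearance.

**Definition 1 (Bounded change).** *$X$ is $(F,\sigma)$-bounded if $\|X\|_F\le F$ and $\sum_{j\in T}X_{ij}^2\le\sigma^2b$ for every source $i$ and every $|T|\le b$.*

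An algorithm *solves Problem 1* if, for each $(F,\sigma)$-bounded change, it returns $\rho_{a,b}(X)\pm\mu$ with probability at least $0.9$. If $G<1$ or $\sigma<\mu$, the answer $0$ is correct. If $G>N^2$, we can afford to store $X$. So we assume $1\le G\le N^2$ and $\sigma\ge\mu$.

**Top sums.** For $x\in\mathbb R^N$ and real $k>0$, linear programming duality gives
$$\operatorname{top}_k(x):=\max_{z\in[0,1]^N,\ \sum z_i\le k}\langle z,x\rangle=\min_{\lambda\ge0}\Big\{\lambda k+\sum_i(x_i-\lambda)_+\Big\}.\tag{2}$$
For an integer $k\le N$, an indicator vector attains the maximum. The positive part of the $k$-th largest coordinate attains the minimum.

**Two standard sketches.** Both are linear and need only hash functions of constant independence.

- A *CountSketch* [6] of $Y$ with $B$ buckets gives, for any fixed $Z$, an unbiased estimate of $\langle Y,Z\rangle$ with variance at most $2\|Y\|_F^2\|Z\|_F^2/B$.
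- A *norm sketch* [1] has $O(\log N)$ counters. It returns a value in $[\|Y\|_F,2\|Y\|_F]$ except with probability $N^{-10}$.

## 4 PROPOSED METHOD

FloodLight first samples sources, so that a block of $a$ sources is represented by $L=\tilde O(H)$ of them. It then tries each small set of sampled sources and estimates how much weight the set sends to its best $b$ destinations. One estimate costs $\tilde O(G)$ counters, and $\tilde O(L)$ repetitions make all the estimates correct together.

### 4.1 FloodLight graph sketching

For a sufficiently large constant $C$, set
$$L=\min\big\{a,\ b,\ \lceil CG\ln(2G)\rceil,\ \lceil C(\sigma/\mu)^2\ln^4N\rceil\big\},\qquad \varepsilon=\frac1{100\sqrt G}.$$
If $L=b<a$, exchange sources and destinations, so that $L=a$. The bound $\sigma$ is not used in that case. Put $p=L/a$.

A *probe* of a matrix $Y$ is built as follows. Let $m=\lceil\log_2b\rceil$. Give each destination $j$ uniform bits $\xi_1(j),\dots,\xi_m(j)$, pairwise independent across destinations and independent across levels. For $0\le\ell\le m$, let $Q_\ell$ be the set of destinations whose first $\ell$ bits equal one. For each $\ell$, keep $O(\log N)$ independent CountSketches of the columns of $Y$ in $Q_\ell$, each with $\lceil C(m+1)^3/\varepsilon^2\rceil$ buckets.

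**Algorithm 1: FloodLight**

*Initialize.* Sample each source independently with probability $p$. Let $D=\operatorname{diag}(\delta_i)$ hold the sampling indicators. All random choices stay fixed across snapshots.

*Sketch.* Maintain the following for $Y=DX$, by subtracting the sketches of two snapshots.

1. A norm sketch of $Y$, with output $\hat F$.
2. For each of $O(\log N)$ pairwise independent hashes of the sources into $\lceil128L/\varepsilon^2\rceil$ groups, a norm sketch of each group of rows.
3. A total of $r=\lceil CL\ln N\rceil$ independent probes.

*Decode* (once for $X$ and once for $-X$).

4. Let $n_i$ be the least norm estimate among the groups containing source $i$. List the sources with $n_i^2>\varepsilon^2\hat F^2/(4L)$.
5. For each set $U$ of at most $L$ listed sources, compute $\operatorname{Est}(\mathbf 1_U/\sqrt L)/(b\sqrt L)$, as defined in Sec. 4.2.
6. Return the largest value and a set $U$ attaining it.

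### 4.2 Anomaly detection in the FloodLight space

Given $u$ with $\|u\|_2\le1$, the routine $\operatorname{Est}(u)$ estimates $\operatorname{top}_b(x)$ for $x=Y^\top u$. It returns $0$ if $\hat F=0$. Otherwise put
$$\eta=\frac{\varepsilon\hat F}{100(m+1)},\qquad\eta_\ell=2^{-\ell/2}\eta .$$

In each probe, for each $j\in Q_\ell$, take the median of the level-$\ell$ estimates of $x_j=\langle Y,ue_j^\top\rangle$. *Subtract* $\eta_\ell$ from it if $\ell<m$, and *add* $\eta_m$ if $\ell=m$. Call the result $\hat x_{\ell j}$. The probe's estimate of the objective in (2) is
$$\hat f(\lambda)=\lambda b+\sum_{\ell<m}2^\ell\sum_{j\in Q_\ell}\big(1-2\xi_{\ell+1}(j)\big)(\hat x_{\ell j}-\lambda)_++2^m\sum_{j\in Q_m}(\hat x_{mj}-\lambda)_+ .\tag{3}$$

Let $\Lambda$ be the set of multiples of $\eta_m$ in $[0,\hat F/\sqrt b+3\eta_m]$, so that $|\Lambda|=O((m+1)/\varepsilon)$. Then $\operatorname{Est}(u)$ is the minimum over $\lambda\in\Lambda$ of the median of $\hat f(\lambda)$ over the probes.

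Low levels see many destinations coarsely, and high levels see a few accurately. The opposite shifts keep a poor threshold from producing a falsely small value.

## 5 THEORETICAL ANALYSIS

We first state the accuracy guarantees and the lower bound, and then the running costs. The proofs are in the appendix.

### 5.1 Guarantees for FloodLight sketches

#### 5.1.1 Detection

Sampling could create a dense block by luck, since the block is chosen after the sample is drawn. Our choice of $L$ makes this unlikely.

**Lemma 5.1 (Sampling sources).** *Let $X$ be $(F,\sigma)$-bounded. With probability at least $0.98$, both of the following hold:*

*(i) $\operatorname{top}_L(DX\mathbf 1_T)/(Lb)\le\operatorname{top}_a(X\mathbf 1_T)/(ab)+\mu/2$ for all $|T|\le b$;*

*(ii) $\rho^+_{L,b}(DX)\ge\rho^+_{a,b}(X)-\mu/2$.*

**Lemma 5.2 (Probes).** *Fix $Y$, a number $\hat F\ge\|Y\|_F$ and a vector $u$ with $\|u\|_2\le1$. Except with probability $2|\Lambda|e^{-r/8}$,*
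$$|\operatorname{Est}(u)-\operatorname{top}_b(Y^\top u)|\le\varepsilon\hat F\sqrt b .$$

**Theorem 5.3 (Detection and attribution).** *FloodLight has $\tilde O(GH)$ counters. For every $(F,\sigma)$-bounded $X$, with probability at least $0.9$, the following hold for $X$, and likewise for $-X$.*

*(a) The returned value is within $\mu$ of $\rho^+_{a,b}(X)$.*

*(b) Let $U$ be the returned set. Let $T$ maximize $X(U,T)$ over $|T|\le b$, and let $S$ maximize $X(S,T)$ over $|S|\le a$. Then $X(S,T)/(ab)\ge\rho^+_{a,b}(X)-2\mu$.*

For example, suppose two unweighted snapshots differ in $E$ edges. Then $F^2=E$ and $\sigma=1$, so $k\times k$ blocks need $\tilde O(1+E/(k^2\mu^4))$ counters. A near biclique that accounts for a constant fraction of the changed edges is detected in polylogarithmic memory, wherever the other changes fall.

#### 5.1.2 Optimality

Could a cleverer summary pay the sum of $G$ and $H$, or exploit the data seen so far? The next theorem shows that the product is necessary.

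**Theorem 5.4 (Lower bound).** *There are constants $c,C_0>0$ such that the following holds whenever $G\ge C_0$, $\sigma\ge C_0\mu$ and $N^2\ge ab(G/H)\ln N$.*

*(a) Every randomized linear sketch that solves Problem 1 for real matrices has at least $cGH/\ln N$ dimensions.*

*(b) Let $\mu=N^6$. Every randomized one-pass algorithm that solves Problem 1 for two snapshots, each of total weight at most $N^{17}$, uses at least $cGH/\ln N$ bits.*

The value of $\mu$ in (b) sets the unit of weight; scaling $\mu,F,\sigma$ together leaves $G$ and $H$ unchanged.

The theorem also shows why a bound on the background is needed. Take $a=b=k\le N/\sqrt{\ln N}$, $\sigma=\infty$ and $G=N^2/(k\ln N)$. The lower bound is then $\Omega(N^2/\log^2N)$.

#### 5.1.3 Whole histories and other scores

In [7], a dense block counts as sudden only if its own past does not explain it. To test that, we need the block's entire time series. For matrices $X_1,\dots,X_W$, such as snapshots or their deviations from a baseline, let
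$$\mathcal P_{a,b}(X)=\Big\{\Big(\frac{X_\tau(S,T)}{ab}\Big)_{\tau\le W}:\ |S|\le a,\ |T|\le b\Big\}\subset\mathbb R^W .$$
Call two subsets of $\mathbb R^W$ *$\mu$-close* if each point of either is within $\mu$ of a point of the other in $\ell_\infty$.

**Theorem 5.5 (All blocks at all times).** *Let $W\le N^{O(1)}$. There is a random linear map with $\tilde O(G^2)$ dimensions with the following property. For any $X_1,\dots,X_W$ of Frobenius norm at most $F$, one can compute from their images a set that is $\mu$-close to $\mathcal P_{a,b}(X)$, with probability at least $0.9$.*

Now let $\psi$ be any anomaly score for time series that is $1$-Lipschitz in $\ell_\infty$. On the event in the theorem, we learn the maximum of $\psi$ over all blocks to within $\mu$, for all such $\psi$ at once. For instance, $\psi(x)=x_W-\max_{\tau<W}x_\tau$ measures by how much a block exceeds its previous record. By Thm. 5.4 with $\sigma=\infty$, the size is nearly optimal even for $W=1$, when $a,b\ge G\ge C_0$ and $N^2\ge ab\ln N$.

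The method also handles weighted blocks and logs with more than two attributes. Call a nonempty subset of the Euclidean unit ball of $\mathbb R^N$ *symmetric* if it is closed under permuting coordinates and under setting coordinates to zero.

**Theorem 5.6 (All symmetric scores).** *Fix $d\ge2$ and let $N^{-d}\le\varepsilon\le1$. There is a linear sketch of order-$d$ tensors $X\in\mathbb R^{N\times\dots\times N}$, with $\varepsilon^{-4}(\log N)^{O(d)}$ dimensions, that with probability at least $0.9$ estimates*
$$\sup_{u_1\in\mathcal U_1,\dots,u_d\in\mathcal U_d}\langle X,u_1\otimes\dots\otimes u_d\rangle$$
*to within $\varepsilon\|X\|_F$, simultaneously for all symmetric sets $\mathcal U_1,\dots,\mathcal U_d$.*

Examples are the densest subtensor of every shape, the directed density $\max X(S,T)/\sqrt{|S||T|}$, sparse singular values, and the tensor spectral norm. By Thm. 5.4, the exponent $4$ cannot be lowered even for matrices.

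### 5.2 Running time and memory analysis

**Lemma 5.7 (Costs).** *Thm. 5.3 can be achieved with $\tilde O(GH)$ bits of memory, including random bits, and $\tilde O(GH)$ time per edge. Decoding takes time $\tilde O(N)\,e^{O(G\ln^2(2G))}$.*

## 6 DISCUSSION

**Why is the cost a product?** Our hard instance hides a weak pattern in a noisy block, and hides that block in a faint background. The noise in the block forces a detector to collect about $H^2$ entries' worth of information about it. The background makes each of these cost about $G/H$ measurements.

**What is not proved?** The decoder for Problem 1 is nearly linear in $N$ for constant $G$, but our time bound is exponential in $G$. For Thms. 5.5 and 5.6 we bound only the sketch dimension. Thm. 5.4(b) does not cover unweighted graphs or several passes. We report no experiments.

## 7 CONCLUSION AND FUTURE WORK

Under the conditions of Thm. 5.4, detecting a dense change against an arbitrary background takes $GH$ memory, up to powers of $\log N$. Node sampling, the idea behind SpotLight, attains this bound when it is combined with signed hashing and a search over the sample. Faster decoders with weaker approximation would be useful in practice. It would also be valuable to handle attackers who watch the alarms and adapt to them.

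## APPENDIX (PROOFS FROM SEC. 5)

### A.1 Sampling sources

Let $g$ be a standard Gaussian vector, and let $y$ range over a bounded subset of $\mathbb R^N$. We use three standard facts [15].

- *Symmetrization:* $\mathbb E\sup_y|\sum(\delta_i-p)y_i|\le C\,\mathbb E\sup_y|\sum g_i\delta_iy_i|$.
- *Contraction:* if $\phi$ is $1$-Lipschitz and $\phi(0)=0$, then $\mathbb E\sup_y|\sum g_i\phi(y_i)|\le C\,\mathbb E\sup_y|\sum g_iy_i|$.
- *Concentration:* if $f_1,\dots,f_n$ are $\Delta$-Lipschitz, then $\mathbb E\max_k f_k(g)\le\max_k\mathbb Ef_k(g)+\Delta\sqrt{2\ln n}$.

**Lemma A.1.** *Let $L\ge2$ be an integer, let $A\ge L$, and let $D$ sample rows at rate $p=L/A$. For matrices $M_1,\dots,M_W$ with $N$ rows, let $\mathcal X$ be the convex hull of $\{M_\tau v:\tau\le W,\ \|v\|_2\le1\}$. Put $\Phi^2=p^{-1}\mathbb E\max_\tau\|DM_\tau\|_F^2$. Then*
$$\mathbb E\sup_{x\in\mathcal X,\ 0<k\le A}\big|p^{-1}\operatorname{top}_{pk}(Dx)-\operatorname{top}_k(x)\big|\le C\Phi\sqrt{A\ln(LW)/L}.$$
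*When $W=1$, we have $\Phi=\|M_1\|_F$.*

*Proof.* Assume $\Phi>0$, and let $\Delta=\max_\tau\|DM_\tau\|_F$. On $\mathcal X$ we have $\|Dx\|_2\le\Delta$ and, by Jensen's inequality, $\|x\|_2\le\Phi$.

Put $\gamma=\Phi/\sqrt{AL}$ and restrict $\lambda$ in (2) to the grid $\{0,\gamma,\dots,L\gamma\}$. This raises the minimum for $\operatorname{top}_k(y)$ by at most $k\gamma+\|y\|_2^2/(4L\gamma)$. Indeed, we can round the optimal $\lambda$ up to the grid unless it exceeds $L\gamma$. In that case we use $L\gamma$ and the inequality $(t-\lambda)_+\le t^2/(4\lambda)$.

The restriction therefore changes our supremum by $O(\Phi/\sqrt p)$ in expectation. After it, the expected supremum is at most
$$\frac1p\,\mathbb E\max_\lambda\sup_x\Big|\sum_i(\delta_i-p)(x_i-\lambda)_+\Big|\le\frac Cp\,\mathbb E\max_\lambda\sup_x\Big|\sum_ig_i\delta_i(x_i-\lambda)_+\Big|.$$

Fix $D$. For each $\lambda$, contraction and concentration bound the expectation of the inner supremum by
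$$C\,\mathbb E\max_\tau\|M_\tau^\top Dg\|_2\le C\Delta\sqrt{\ln(2W)}.$$
The inner supremum is $\Delta$-Lipschitz in $g$, so the maximum over $L+1$ values of $\lambda$ adds $O(\Delta\sqrt{\ln L})$. Finally, $\mathbb E\Delta\le\Phi\sqrt p$. ∎

**Proof of Lem. 5.1.** If $L=a$, there is nothing to prove.

Suppose $L=\lceil CG\ln(2G)\rceil<a$. Apply Lem. A.1 with $M_1=X$, $A=k=a$ and $v=\mathbf 1_T/\sqrt b$, and divide by $a\sqrt b$. The expected error in density, uniformly over $T$, is $O(\mu\sqrt{G\ln L/L})$. This is at most $\mu/100$, and Markov's inequality gives (i) and (ii).

It remains to treat $L=\lceil C(\sigma/\mu)^2\ln^4N\rceil<a$. Let $\mathcal Y=\{X\mathbf 1_T/b:|T|\le b\}$, which lies in $[-\sigma,\sigma]^N$.

For (ii), take an optimal pair $(S,T)$ and restrict $X\mathbf 1_T/b$ to $S$. This vector has norm at most $\sigma\sqrt a$, and restricting a vector cannot increase its top sums. Apply Lem. A.1 to this single column. The expected loss in density is $O(\sigma\sqrt{\ln L/L})\le\mu/200$, so (ii) fails with probability at most $0.01$.

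For (i), we construct nets and then chain.

*Nets.* For $0<t\le\sigma$, we claim that $\mathcal Y$ has an $\ell_\infty$ net of radius $t$ and size $\exp(O((\sigma/t)^2\ln^2N))$.

Delete the entries of $X$ of magnitude above $2\sigma^2/t$. By Def. 1, this moves each point of $\mathcal Y$ by at most $t/2$. Pad $T$ to size $b$ with zero columns, and average $n=O((\sigma/t)^2\ln N)$ columns drawn independently from it. In each coordinate, a draw has second moment at most $\sigma^2$ and magnitude at most $2\sigma^2/t$. By Bernstein's inequality, some such average is within $t/2$ of its mean in all $N$ coordinates. There are at most $(N+1)^n$ possible averages, which proves the claim.

*Chaining.* Let $\lambda(x)$ be the positive part of the $a$-th largest coordinate of $x$, and let $\phi(x)_i=(x_i-\lambda(x))_+$. The vector $\phi(x)$ has at most $a$ nonzero entries, and $\phi$ is $2$-Lipschitz in $\ell_\infty$. Using $\lambda(x)$ in (2) gives
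$$\frac{\operatorname{top}_L(Dx)}L-\frac{\operatorname{top}_a(x)}a\le\frac1L\sum_i(\delta_i-p)\phi(x)_i .\tag{4}$$

Let $t_k=2^{-k}\sigma$, and let $K$ be least with $t_K\le\mu/8$. Since $L\le N$, we have $K=O(\ln N)$. Let $x^k$ be the point nearest to $x\in\mathcal Y$ in the net of radius $t_k$, with $x^0=0$. Replacing $x$ by $x^K$ changes the left side of (4) by at most $\mu/4$.

Now $\phi(x^K)$ is the sum of the links $\phi(x^k)-\phi(x^{k-1})$. A link at level $k$ has at most $2a$ nonzero entries, each of magnitude at most $6t_k$. There are at most $e^{h_k}$ such links, where $h_k=C_1(\sigma/t_k)^2\ln^2N$ for an absolute constant $C_1$. Our choice of $L$ ensures $h_k\le L$.

For a link $z$, the sum $\sum(\delta_i-p)z_i$ has variance at most $72Lt_k^2$. By Bernstein's inequality, except with probability $e^{-h_k}$, every link at level $k$ contributes
$$O\big(t_k\sqrt{h_k/L}\big)=O\big(\sigma\ln N/\sqrt L\big)$$
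to the right side of (4). Summing over levels gives $O(\sigma\ln^2N/\sqrt L)\le\mu/4$, with failure probability at most $0.01$. This proves (i). ∎

### A.2 Probes and the upper bound

**Proof of Lem. 5.2.** Consider one probe. By Markov's inequality, with probability at least $0.95$, the columns of $Y$ in $Q_\ell$ have total squared norm at most $20(m+1)2^{-\ell}\hat F^2$ for every $\ell$. Given this, with probability at least $0.99$, every median estimate at every level $\ell$ has error at most $\eta_\ell$. Call the joint event $\mathcal E$.

Fix $\lambda\ge0$ and write
$$\phi_j=(x_j-\lambda)_+,\qquad f=\lambda b+\sum_j\phi_j,\qquad Z=f-\operatorname{top}_b(x)\ge0 .$$
Let $I$ index the $b$ largest coordinates of $x$. Since $\lambda b+\sum_{j\in I}\phi_j\ge\operatorname{top}_b(x)$, we have $\sum_{j\notin I}\phi_j\le Z$.

With $x_j$ in place of $\hat x_{\ell j}$, expression (3) telescopes to $f$. For $\ell<m$ and $j\in Q_\ell$, let $e_{\ell j}$ be $\phi_j-(\hat x_{\ell j}-\lambda)_+$, clipped to the interval $[0,\min\{2\eta_\ell,\phi_j\}]$. On $\mathcal E$ the clipping has no effect, so $\hat f(\lambda)=f-M+R$, where
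$$M=\sum_{\ell<m}2^\ell\sum_{j\in Q_\ell}(1-2\xi_{\ell+1}(j))e_{\ell j},\qquad R=2^m\sum_{j\in Q_m}\big[(\hat x_{mj}-\lambda)_+-\phi_j\big].$$
Also $R\ge0$ on $\mathcal E$.

The quantities $e_{\ell j}$ depend only on $\xi_1,\dots,\xi_\ell$ and the CountSketch hashes. The terms of $M$ are therefore orthogonal. Splitting the sum over $j$ at $I$ gives
$$\mathbb EM^2\le\sum_{\ell<m}2^\ell\sum_j\min\{2\eta_\ell,\phi_j\}^2\le\sum_{\ell<m}2^\ell(4b\eta_\ell^2+2\eta_\ell Z)\le m\big(4b\eta^2+2\eta\sqrt b\,Z\big).$$
By Chebyshev's inequality and the AM–GM inequality, with probability at least $0.96$,
$$|M|\le10\eta\sqrt{mb}+\sqrt{50m\eta\sqrt b\,Z}\le Z+23m\eta\sqrt b .$$
Hence, for each $\lambda$, with probability at least $3/4$,
$$\hat f(\lambda)\ge\operatorname{top}_b(x)-23m\eta\sqrt b.$$

For the other direction, let $\lambda^*$ be the positive part of the $b$-th largest coordinate of $x$. Since $\lambda^*\le\hat F/\sqrt b$, some $\lambda\in\Lambda$ lies in $[\lambda^*+2\eta_m,\lambda^*+3\eta_m]$. For this $\lambda$ we have $Z\le3b\eta_m\le3\eta\sqrt b$.

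On $\mathcal E$, only indices in $I$ contribute to $R$, so $R\le2^{m+1}\eta_m|Q_m\cap I|$. This bound has mean at most $2\eta\sqrt b$, so it is at most $50\eta\sqrt b$ with probability at least $0.96$. Thus, with probability at least $3/4$,
$$\hat f(\lambda)\le\operatorname{top}_b(x)+(56+23m)\eta\sqrt b.$$

Both errors are at most $\varepsilon\hat F\sqrt b$. Hoeffding's inequality for the medians and a union bound over $\Lambda$ finish the proof. ∎

**Proof of Thm. 5.3.** There are $\tilde O(L/\varepsilon^2)=\tilde O(GH)$ counters. With probability at least $0.95$, Lem. 5.1 holds for both $X$ and $-X$, and $\|Y\|_F\le10F\sqrt p$. Fix such a $D$. The remaining events fail with total probability $o(1)$.

We have $\|Y\|_F\le\hat F\le2\|Y\|_F$. By Markov's inequality for each hash, every row $Y_i$ satisfies
$$\|Y_i\|_2^2\le n_i^2\le4\Big(\|Y_i\|_2^2+\frac{\varepsilon^2\|Y\|_F^2}{64L}\Big).$$
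So a listed row has squared norm greater than $3\varepsilon^2\|Y\|_F^2/(64L)$. In particular, all listed sources were sampled, and there are at most $22L/\varepsilon^2$ of them.

An unlisted row has norm at most $\varepsilon\|Y\|_F/\sqrt L$. Ignoring such rows lowers $\rho^+_{L,b}(Y)$ by at most $\varepsilon\|Y\|_F/\sqrt{Lb}\le\mu/10$.

Apply Lem. 5.2 to all sets $U$ of at most $L$ sources, of which there are at most $(N+1)^L$. Each value in step 5 is then within $\varepsilon\hat F/\sqrt{Lb}\le\mu/5$ of $\max_{|T|\le b}Y(U,T)/(Lb)$. Adding the sampling error $\mu/2$ gives a total of at most $0.8\mu$, which proves (a).

For (b), note that $X(U,T)=Y(U,T)$. By Lem. 5.1(i),
$$\frac{X(S,T)}{ab}\ge\frac{Y(U,T)}{Lb}-\frac\mu2\ge\rho^+_{a,b}(X)-0.8\mu-\frac\mu5-\frac\mu2 .\qquad∎$$

**Proof of Lem. 5.7.** Each counter and each hash function takes $O(\log N)$ bits. Only the indicators $\delta_i$ are fully independent, and we generate them by Indyk's argument [12].

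For $s\ge\log N$, Nisan's generator [19] has a seed of $O(s\log N)$ bits. It fools, with error $2^{-s}$, every read-once program with $s$ bits of memory that reads $N$ blocks of $O(s)$ bits. Any block can be computed from the seed in time $\tilde O(s)$.

Fix $X$ and the other hashes. By linearity, a program with $s=\tilde O(GH)$ bits can compute the counters row by row, reading each $\delta_i$ once. The counters determine the output, and hence whether (a) and (b) hold. So the generator changes the success probability by $o(1)$. Processing an edge needs one block and at most one update to each counter.

The decoder tries at most $(22e/\varepsilon^2)^L$ sets, each in time $\tilde O(N)\,G^{O(1)}$. Since $L=O(G\ln(2G))$, the time bound follows. ∎

### A.3 The lower bound

Choose $S$ and $T$ uniformly among the sets of sizes $a$ and $b$. Let $Z$ have independent standard Gaussian entries. Let $Z'$ be an independent copy restricted to $S\times T$. Let $u$ and $v$ be independent uniform sign vectors supported on $S$ and $T$. For $\chi\in\{0,1\}$, put
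$$X^\chi=\alpha Z+sZ'+\chi\theta\,uv^\top .$$

**Lemma A.2.** *If a linear map $\Pi$ has rank $K\le10^{-6}N^2\alpha^2s^2/(ab\theta^4)$, then $\Pi X^0$ and $\Pi X^1$ are within $0.1$ in total variation.*

*Proof.* We may take $\Pi$ to have $K$ orthonormal rows. Reveal $S$ and $T$, which can only increase the distance. Let $P$ consist of the columns of $\Pi$ indexed by $S\times T$, and let $z=u\otimes v$.

The observation is Gaussian with covariance $\Sigma=\alpha^2I+s^2PP^\top$, shifted by $\chi\theta Pz$. Put $\Gamma=P^\top\Sigma^{-1}P$. Its eigenvalues are $\lambda/(\alpha^2+s^2\lambda)$, where $\lambda$ ranges over the eigenvalues of $P^\top P$. Hence $\operatorname{tr}\Gamma^2\le\|P\|_F^2/(\alpha^2s^2)$. Since $\mathbb Ezz^\top=I$ and $\mathbb E\|P\|_F^2=Kab/N^2$,
$$\mathbb E\,\theta^4\|\Gamma z\|_2^2\le10^{-6}.$$
Call $z$ *good* if $\theta^4\|\Gamma z\|_2^2\le\zeta:=10^{-3}$. Let $\beta$ be the probability, given $S$ and $T$, that $z$ is not good. Then $\mathbb E\beta\le10^{-3}$.

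Let $\ell_z$ be the likelihood ratio of the shift $\theta Pz$ against no shift, and put $\ell=\mathbb E_z[\mathbf 1_{\rm good}\,\ell_z]$. Under the unshifted law, $\mathbb E_0\ell=1-\beta$ and $\mathbb E_0\ell_z\ell_{z'}=\exp(\theta^2z'^\top\Gamma z)$.

For good $z$, view $\theta^2\Gamma z$ as an $a\times b$ matrix $M$, so that $\|M\|_F^2\le\zeta$. Because $\cosh t\le e^{t^2/2}$, replacing signs by Gaussians can only increase the following expectation. This gives
$$\mathbb E_{u',v'}e^{u'^\top Mv'}\le\det(I-M^\top M)^{-1/2}\le(1-\zeta)^{-1/2}\le1+\zeta .$$
Thus $\mathbb E_0(\ell-1)^2\le\zeta+2\beta$. The conditional distance is at most $\frac12(\beta+\sqrt{\zeta+2\beta})$, whose mean is below $0.1$. ∎

**Proof of Thm. 5.4(a).** For a small constant $c_1$, set
$$\alpha=c_1F/N,\qquad s=c_1\mu\sqrt{H/\ln N},\qquad\theta=16\mu .$$
The hypothesis on $N$ says exactly that $\alpha\le s$. With these values, Lem. A.2 applies to every rank up to $K_0=c_2GH/\ln N$, for a constant $c_2>0$.

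With probability $1-o(1)$, we have $\|Z\|_F\le2N$. A union bound shows that, with the same probability, every $i\times j$ block sum of $\alpha Z+sZ'$ has magnitude $O(s\sqrt{ij(i+j)\ln N})$. On these events:

- Every noise entry is $O(c_1\mu\sqrt H)$, so all entries of $X^\chi$ have magnitude at most $\sigma/2$.
- Since $H\le G$, we have $\|X^\chi\|_F\le(O(c_1)+16/\sqrt G)F\le F/2$.
- Since $H(a+b)\le2ab$, we have $\rho_{a,b}(X^0)\le\mu/2$.
- The majority signs of $u$ and $v$ select at least $ab/4$ entries on which $uv^\top$ is constant. So $\rho_{a,b}(X^1)\ge4\mu-\mu/2$.

Comparing a solver's answer with $2\mu$ therefore separates $X^0$ from $X^1$: the acceptance probabilities differ by at least $0.8-o(1)$. Some fixed choice of its coins does as well. By Lem. A.2, its dimension exceeds $K_0$. ∎

**Proof of Thm. 5.4(b).** The plan is to show that, after a suitable first snapshot, an algorithm with $m$ bits can see only $O(m)$ linear measurements of the change.

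*The stream.* Identify matrices with $\mathbb R^n$, where $n=N^2$, and put $t=N^4$ and $R=N^9$. The hypotheses give $F^2=ab\mu^2G\le\mu^2N^2H$, so $F\le N^8$.

Draw $B_1,\dots,B_t$ from $\gamma=\mathcal N(0,R^2I)$ and $B_0$ from $\mathcal N(0,I)$, independently of each other and of $X^\chi$. Let $B=\sum_{i=0}^tB_i$. The first snapshot arrives in $t$ batches, and batch $i$ has entries $\operatorname{round}(B_i)+N^{10}$. The second snapshot has entries $\operatorname{round}(B+X^\chi)+tN^{10}$.

With probability $1-o(1)$, all weights are nonnegative, each snapshot weighs at most $N^{17}$, and the change is within $t=\mu/N^2$ of $X^\chi$ in every entry. The slack in part (a) absorbs this error. So we can fix the algorithm's coins such that its acceptance probabilities for the two values of $\chi$ differ by at least $0.8-o(1)$.

*Conditioning on memory states.* Let $\omega$ be the sequence of states after the $t$ batches. Given $\omega$, the $B_i$ are independent. The law $\nu_i$ of $B_i$, for $i\ge1$, is $\gamma$ conditioned on a set of some measure $\pi_i$.

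There are at most $2^m$ states, so $\mathbb E\ln(1/\pi_i)\le m$. Hence, with probability $0.99-o(1)$, the sequence $\omega$ satisfies
$$\frac1t\sum_{i=1}^t\ln(1/\pi_i)\le100m,\qquad\Pr\big[\|B\|_\infty>N^{13}/2\ \big|\ \omega\big]\le1/N .\tag{5}$$
Fix such an $\omega$.

*Large Fourier coefficients lie near a small subspace.* Let $\Omega$ be the set of $\xi\in\mathbb R^n$ with $\frac1t\sum_i|\hat\nu_i(\xi)|\ge\frac12$. Choose $\xi_1,\dots,\xi_k\in\Omega$ greedily, each at distance at least $2/R$ from the span of the earlier ones, until no more can be added. Every point of $\Omega$ is then within $2/R$ of their span $V$.

Let $Y\sim\gamma$, and fix any phases $\vartheta_j$. Given the earlier inner products with $Y$, the variable $\cos(\langle\xi_j,Y\rangle-\vartheta_j)$ has conditional mean at most $e^{-2}<1/4$. Hoeffding's lemma gives
$$\mathbb E_\gamma\exp\Big(\frac14\sum_j\cos(\langle\xi_j,Y\rangle-\vartheta_j)\Big)\le e^{3k/32}.$$
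Take $\vartheta_j$ to be the argument of $\hat\nu_i(\xi_j)=\mathbb E_{\nu_i}e^{\mathrm i\langle\xi_j,Y\rangle}$. Since $\nu_i\le\gamma/\pi_i$, Jensen's inequality yields
$$\frac14\sum_j|\hat\nu_i(\xi_j)|\le\ln(1/\pi_i)+\frac{3k}{32}.$$
Averaging over $i$ gives $k/8\le100m+3k/32$. Thus $\dim V=k\le3200m$.

*Shifts orthogonal to $V$ are invisible.* Let $h$ be the density of $B$ given $\omega$. Outside $\Omega$, the AM–GM inequality gives $|\hat h(\xi)|\le2^{-t}e^{-\|\xi\|^2/2}$.

Take $x\perp V$ with $0<\|x\|_2\le F$, and let $w=x/\|x\|_2$. Fix an even real Schwartz function $\psi$ with $\hat\psi=1$ on $[-2,2]$, and define
$$\tilde h(y)=\int h(y-rRw)\,\psi(r)\,dr .$$
Shifting $\tilde h$ by $x$ changes it in $L^1$ by at most $\|\psi'\|_1F/R=o(1)$.

The Fourier transform of $h-\tilde h$ is $\hat h(\xi)(1-\hat\psi(R\langle\xi,w\rangle))$. It vanishes on $\Omega$, because $|\langle\xi,w\rangle|\le2/R$ there. Fourier inversion gives $\|h-\tilde h\|_\infty=O(2^{-t})$.

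The cube $[-N^{13},N^{13}]^n$ has volume $2^{o(t)}$, so it contributes $o(1)$ to $\|h-\tilde h\|_1$. Its complement contributes $o(1)$ by (5) and the decay of $\psi$. Hence shifting $h$ by $x$ also changes it by $o(1)$ in $L^1$, uniformly in $x$.

*Conclusion.* Let $\Pi_V$ be the orthogonal projection onto $V$. Given $\omega$, the matrix $X^\chi$ keeps its law and is independent of $B$. So $B+X^\chi$ and $B+\Pi_VX^\chi$ are within $o(1)$ in total variation.

The algorithm's answer is a function of $\omega$ and $B+X^\chi$. If $3200m\le K_0$, Lem. A.2 shows that its acceptance probabilities differ by at most $0.11+o(1)$. This is a contradiction. ∎

### A.4 Whole histories

**Proof of Thm. 5.5.** Here let $L=\lceil CG\ln^4N\rceil$, $a'=\min\{a,L\}$, $b'=\min\{b,L\}$, $p=a'/a$ and $q=b'/b$. Let $D$ and $D'$ sample sources and destinations at rates $p$ and $q$.

*Sampling one side.* Suppose $a>L$. Call a row of $X_\tau$ *heavy* if its squared norm exceeds $pF^2$. There are fewer than $1/p$ heavy rows. Let $M_\tau$ be $X_\tau$ with these rows set to zero. This changes every block density by at most $F/\sqrt{abL}$.

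The number of sampled heavy rows and the ratio $\|DM_\tau\|_F^2/(pF^2)$ are sums of independent $[0,1]$ variables, each sum having mean at most one. By Chernoff's bound, their maxima over $\tau$ are $O(\ln N)$, in expectation and with probability $1-o(1)$.

Fix $T$ and put $v=\mathbf 1_T/\sqrt b$. Allow fractional source sets $z$, as in (2). The vectors
$$\big(\langle z,M_\tau v\rangle\big)_\tau\ \text{ with }\textstyle\sum z_i\le a,\qquad \big(p^{-1}\langle z,DM_\tau v\rangle\big)_\tau\ \text{ with }\sum z_i\le L$$
form two compact convex sets. Their support functions in direction $y\in\mathbb R^W$ are $\operatorname{top}_a(x)$ and $p^{-1}\operatorname{top}_L(Dx)$, where $x=\sum_\tau y_\tau M_\tau v$.

The $\ell_\infty$ Hausdorff distance between compact convex sets is the largest difference of their support functions over $\|y\|_1\le1$. Lem. A.1 bounds it for all $T$ at once, with $\Phi=O(F\sqrt{\ln N})$.

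Fractional sets can be rounded. If $\sum z_i\le k$, where $k\in\{a,L\}$, select each $i$ independently with probability $(1-2/\sqrt k)z_i$. By Chebyshev's and Hoeffding's inequalities, for any $W$ given vectors $x_\tau$, some outcome has size at most $k$ and changes each $\langle z,x_\tau\rangle$ by $O(\|x_\tau\|_2\sqrt{\ln N})$.

Dividing by $a\sqrt b$, we find that with probability at least $0.98$, the sets $\mathcal P_{a,b}(X)$ and $\mathcal P_{a',b}(DM)$ are $O(F\ln N/\sqrt{abL})$-close.

*Sampling both sides.* If $b>L$, repeat the argument for the columns of the resulting matrices, whose norms are $O(F\sqrt{p\ln N})$. With probability at least $0.95$, we obtain matrices $Y_\tau$ with three properties:

- $\mathcal P_{a',b'}(Y)$ is $\mu/2$-close to $\mathcal P_{a,b}(X)$.
- $\|Y_\tau\|_F^2/(a'b')=O(\mu^2G\ln^2N)$.
- $Y_\tau$ is $DX_\tau D'$ with at most $h=O(\ln N)$ rows and $h$ columns set to zero. None is zeroed on a side that was not sampled.

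*The sketch.* We do not know which rows and columns are heavy, so we avoid them at random. Let $\beta=1/(40h)$. In one repetition, thin each sampled side further at rate $\beta$ and rescale it by $1/\beta$. Keep a CountSketch with $L$ buckets of what remains of $DX_\tau D'$. For each $\tau$, with probability at least $0.95$, this equals the sketch obtained by treating $Y_\tau$ in the same way.

For $|U|\le a'$ and $|V|\le b'$, that sketch of $Y_\tau$ gives an unbiased estimate of $Y_\tau(U,V)/(a'b')$. Rows are thinned only when $a'=L$, and their thinning contributes variance at most
$$\frac1\beta\sum_{i\in U}\frac{Y_\tau(\{i\},V)^2}{(a'b')^2}\le\frac{\|Y_\tau\|_F^2}{\beta a'b'L}.$$
The column thinning, the interaction of the two thinnings, and the CountSketch each contribute at most $2\|Y_\tau\|_F^2/(\beta^2a'b'L)$. The total variance is $O(\mu^2G\ln^4N/L)\le\mu^2/100$.

So one repetition is accurate to $\mu/2$ with probability at least $3/4$. Medians over $O(L\ln N)$ repetitions are accurate for all $U,V,\tau$ together with probability $1-o(1)$. Output the estimated series of all pairs $(U,V)$. The sketch has $O(L^2\ln N)$ dimensions. ∎

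### A.5 Symmetric scores

**Proof of Thm. 5.6.** We replace each symmetric set by a set of sparse vectors in a sampled space.

Let $L=\varepsilon^{-2}(\log N)^{O(d)}$ be a sufficiently large integer. Put $J=\lceil\log_2N\rceil+1$ and $\kappa=2\sqrt{1+\ln N}$. For $0\le j<J$, let $D_j$ sample coordinates at rate $p_j=\min\{1,L/2^j\}$. Define $Rx=(D_jx/\sqrt{p_j})_j\in\mathbb R^{JN}$, so that $\mathbb E\|Rx\|_2^2=J\|x\|_2^2$.

*One mode.* For $\|u\|_2\le1$, let $u_1^\pm\ge u_2^\pm\ge\cdots$ be the sorted positive and negative parts of $u$, padded with zeros. Put $c_k^\pm=u_k^\pm-u_{k+1}^\pm\ge0$. By the rearrangement inequality, the largest value of $\langle u',x\rangle$ over all permutations and zeroings $u'$ of $u$ is
$$h_u(x)=\sum_{k,\pm}c_k^\pm\operatorname{top}_k(\pm x).$$
Summation by parts and Cauchy–Schwarz give $\sum_{k,\pm}c_k^\pm\sqrt k\le\kappa$.

For $y=(y_j)_j\in\mathbb R^{JN}$, writing $j=\lceil\log_2k\rceil$ in each term, define
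$$\hat h_u(y)=\sum_{k,\pm}c_k^\pm\,p_j^{-1/2}\operatorname{top}_{p_jk}(\pm y_j).$$
Apply Lem. A.1 with $A=2^j$ for each $j$ with $p_j<1$. For any matrix $M$ with $N$ rows, this gives
$$\mathbb E\sup_{\|u\|_2,\|v\|_2\le1}|h_u(Mv)-\hat h_u(RMv)|\le C\kappa J\|M\|_F\sqrt{\ln L/L}.\tag{6}$$

By (2), $\hat h_u$ is the support function of a Minkowski sum of polytopes, which lies in the ball of radius $\kappa$. Since $p_jk\le L$, some maximizer uses only the $L$ largest and $L$ smallest coordinates of each $y_j$. That maximizer is $2JL$-sparse.

For a symmetric set $\mathcal U$, let $\hat{\mathcal U}$ consist of the $2JL$-sparse points of these Minkowski sums, over all $u\in\mathcal U$. This set does not depend on the sample. The support functions of $\mathcal U$ and $\hat{\mathcal U}$ are $\sup_{u\in\mathcal U}h_u$ and $\sup_{u\in\mathcal U}\hat h_u$.

*All modes.* Apply independent copies of $R$ to the modes of $X$ in turn, replacing $\mathcal U_i$ by $\hat{\mathcal U}_i$ at step $i$. Use (6) with $M$ the current tensor flattened along mode $i$. The tensor product of the other vectors has norm at most $\kappa^{d-1}$, and $\mathbb E\|M\|_F^2\le J^d\|X\|_F^2$.

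Uniformly over all symmetric sets, the expected total error is therefore
$$O\big(d\kappa^dJ^{1+d/2}\sqrt{\ln L/L}\big)\|X\|_F\le\varepsilon\|X\|_F/100 .$$
With probability at least $0.97$, the error is at most $\varepsilon\|X\|_F/2$ and the final tensor $Y$ satisfies $\|Y\|_F\le10J^{d/2}\|X\|_F$.

*The sketch.* Consider the $d$-tuples of $2JL$-sparse vectors of norm at most $\kappa$. Rounding coordinates gives a net of $\exp(O(d^2JL\log N))$ such tuples. The net is fine enough that rounding changes $\langle Y,z_1\otimes\dots\otimes z_d\rangle$ by at most $\varepsilon\|X\|_F/4$.

A CountSketch of $Y$ with $O(\kappa^{2d}J^d/\varepsilon^2)$ buckets estimates one such inner product to within $\varepsilon\|X\|_F/4$ with probability at least $3/4$. Medians over $O(d^2JL\log N)$ copies are accurate on the whole net with probability $1-o(1)$. We output the largest estimate over the roundings of $\hat{\mathcal U}_1\times\dots\times\hat{\mathcal U}_d$. The total dimension is $\varepsilon^{-4}(\log N)^{O(d)}$. ∎
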